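# Tight message bounds for epidemic dissemination with limited polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many messages are needed to spread a rumor to $n$ processes in the failure-free random phone call model with uniform calls? Karp et al. showed that $O(\ln n)$ rounds and $O(n\ln\ln n)$ messages suffice. For algorithms that may use addresses, their lower bound is only $\omega(n)$. Mercier, Hayez and Matos later reached $n-1$ messages by letting every uninformed process send free pull requests.

We close the first gap and interpolate between the two results. Without requests, every algorithm running in at most $c\ln n\ln\ln n$ rounds needs $n\log_2\ln n-O(n)$ messages in expectation, even with addresses and unbounded messages. This is tight up to the additive $O(n)$. In the same time range, if an expected fraction $\sigma$ of the processes may send requests when there is no rumor, the optimum is $\Theta(n\min\{\ln(2/\sigma),\ln\ln n\})$. Finally, without requests, with $T$ rounds and with $b$-bit headers, the optimum is $n\log_2\ln\frac{n}{Tb}\pm O(n)$, provided that $T$, $b$ and $\frac n{Tb}$ all exceed a fixed power of $\ln n$.

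## 1 Introduction

Epidemic algorithms spread a rumor through repeated contacts between random pairs of processes. They were proposed for replicated databases by Demers et al. [3], and their main costs are the number of rounds and the number of messages that carry the rumor. We study the second cost in a complete network of $n$ processes.

**Push and pull algorithms.** If informed processes push the rumor to random peers, everyone is informed after $\Theta(\ln n)$ rounds and $\Theta(n\ln n)$ messages [4, 5]. Karp, Schindelhauer, Shenker and Vöcking [1] also let the rumor travel from callee to caller. The uninformed fraction is then squared in each of the last rounds, and $O(n\ln\ln n)$ messages suffice.

**The lower bounds of Karp et al.** The same paper shows that address-oblivious algorithms need $\Omega(n\ln\ln n)$ messages. A general algorithm can do much more. It can choose recipients by address, and use its messages to circulate lists of processes already informed. For general algorithms running in $O(\ln n)$ rounds, the lower bound of [1] is $\omega(n)$. To our knowledge it has not been improved.

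**Pull requests.** Mercier, Hayez and Matos [2] showed that $O(\ln n)$ rounds and $n-1$ messages suffice if the rumor is sent only on request and requests are free. They attribute the saving to the freedom not to send, and argue that this freedom invalidates both bounds of [1]. However, their algorithm also needs every process to keep polling when there is no rumor. This leaves open which of the two features is responsible, and how much polling is necessary.

### 1.1 Our contributions

**Random phone call model with polling.** The processes have addresses $V=\{1,\dots,n\}$ and know $n$ and the round number. In each round, every process calls a uniformly random process, possibly itself, independently of everything else. The callee and the callers of a process are its *partners*. Its *view* of the round consists of the address of its callee and the set of addresses of its callers.

Initially, a source may hold a rumor. A *message* consists of the rumor and a header of at most $b$ bits. A round has two steps.

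1. Each informed process sends *unsolicited* messages to any partners it chooses. Simultaneously, each uninformed process sends a *request*, which is a bare signal, to any partners it chooses.
2. Informed processes may answer requests with messages. Uninformed processes ignore requests.

What $w$ sends to $v$ may depend on the state of $w$ at the start of the round, on its view, and on what $v$ has just sent to it. Only messages are counted. Our lower bounds hold even if the source is known, randomness is shared, and the recipient of each message immediately returns a free acknowledgment of up to $b$ bits.

The *polling rate* of a $T$-round algorithm is the expected fraction of processes that send at least one request during the $T$ rounds when there is no rumor. The pull algorithm of [2] has rate 1. Rate 0 is the setting of [1] with uniform calls, where nothing is exchanged unless the rumor is. (Two messages crossing on one connection count once in [1], which changes costs by a factor of at most 2.)

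Let $M(T,b,\sigma)$ be the least expected number of messages of a $T$-round algorithm with $b$-bit headers and polling rate at most $\sigma$ that informs everyone with probability at least $1-1/n$. Below, $c$ is a sufficiently small positive constant, $C$ is a sufficiently large constant, and $n$ is large.

**Closing the gap left in [1].**

**Theorem 1.** *If $C\ln n\le T\le c\ln n\ln\ln n$ and $0\le b\le\infty$, then*
$$M(T,b,0)=n\log_2\ln n\pm O(n).$$

A simple address-oblivious algorithm attains this bound. For fast algorithms without requests, addresses, unbounded headers and the freedom not to send therefore save only $O(1)$ messages per process.

**Linear message complexity requires polling.**

**Theorem 2.** *For $T$ and $b$ as in Theorem 1 and $0<\sigma\le1$,*
$$M(T,b,\sigma)=\Theta\big(n\min\{\ln(2/\sigma),\ \ln\ln n\}\big).$$

A fast algorithm can thus use $O(n)$ messages if and only if a constant fraction of the processes may poll. A polling rate of $(\ln n)^{-0.01}$ is, up to a constant factor, no better than none.

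**Trading time for header size.**

**Theorem 3.** *Let $b\ge1$ and $K=n/(Tb)$.*

*(a) If $K\ge\ln^Cn$, then $M(T,b,0)\ge n\log_2\ln K-O(n)$.*

*(b) If $T,b,K\ge\ln^Cn$, then $M(T,b,0)\le n\log_2\ln K+O(n)$.*

*(c) If $T,b\ge\ln^Cn$ and $K\le\ln^{-C}n$, then $M(T,b,0)=n+o(n)$.*

For example, without requests and with polylogarithmic headers, even $n^{0.99}$ rounds save only $O(n)$ messages. We do not determine $M(T,b,0)$ outside the ranges of these theorems.

Section 2 discusses related work. Section 3 proves a lower bound for executions in which processes receive little information. Section 4 derives Theorems 1 and 2, and Section 5 proves Theorem 3.

## 2 Related work

Several algorithms avoid the bounds of [1] by choosing whom to call. Doerr and Fouz [6] follow a cyclic order on the addresses, and they also point out the idle traffic caused by pulling. Avin and Elsässer [7] and Haeupler and Malkhi [8] call addresses learned earlier, the latter reaching $O(\ln\ln n)$ rounds and $O(n)$ messages. With random calls, Fraigniaud and Giakkoupis [9] bound the bit complexity of address-oblivious algorithms. Doerr and Kostrygin [10] show that push-pull takes $\log_3n+\log_2\ln n\pm O(1)$ rounds in expectation. The upper bound in Theorem 1 is a routine tuning of the algorithm of [1], and the lower bound is the new part. Berenbrink et al. [11] and Elsässer and Kaaser [12] study time and messages for all-to-all gossip. Their problem is different, since every process starts with its own rumor.

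We borrow several tools. Karp et al. already examine a random sample of processes, which they use to obtain independence. We use a sample to compress the behavior of all senders, as in Maurey's empirical method [13]. Lemma 5 is a variant of the inequalities of Finner [14] and of Carlen, Lieb and Loss [15], proved by the usual entropy duality. That silence conveys information is familiar from Cook, Dwork and Reischuk [16]. Section 5 uses Push-Sum [17] and the identification of missing elements by power sums [18].

## 3 Concise executions need many messages

The *inbox* of a process is the list of everything it receives, with rounds and senders. Fix a prefix-free code for inboxes, which may depend on the algorithm and its coins. An execution is *$\ell$-concise* if its $n$ inboxes have total code length at most $\ell n$.

**Proposition 4.** *Let $\ell,B\ge1$, $K\ge\ln^{200}n$ and $T\ell K\le n$. Consider a $T$-round algorithm with polling rate at most $\sigma$. Call an execution* cheap *if it is $\ell$-concise and sends at most $Bn$ messages. The probability that the execution is cheap and informs everyone is at most $\sqrt\sigma+O(K^{-1/9})$ in each of the following cases:*

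*(a) $\sigma=0$ and $B\le\log_2\ln K-C_0$, where $C_0$ is an absolute constant;*

*(b) $T\le\ln^2n$ and $B\le\min\{\frac1{60}\ln\frac1\sigma,\ \frac1{10}\ln\ln K\}-3$.*

The difficulty is that senders might learn who is uninformed and aim at those processes. We show that the rates at which processes are addressed can be reconstructed from the inboxes of a small sample. There are few possible reconstructions, so a union bound lets us treat the rates as fixed in advance. What remains is a deterministic optimization.

Fix the source and condition on the coins of the algorithm. Put
$$\Delta=\lceil\ln n\rceil,\qquad \xi=K^{-1/8},\qquad \alpha=\frac{T\sqrt K}{n}\le\frac1{\ell\sqrt K}.$$
In both cases $B\le\log_2\ln K$. The probability that some process ever has more than $\Delta$ callers in a round is at most $nT/\Delta!=n^{-\omega(1)}$. We may therefore assume that such a process sends no unsolicited message in that round.

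We first show that the views of one round are nearly independent.

**Lemma 5.** *Let $F\subseteq V'\subseteq V$ with $N=|V'|\ge3$. Suppose that the processes in $F$ call independently and uniformly in $V'$, and that all other calls are fixed. If $\psi_v$ is a positive function of the view of $v$, then*
$$\mathbb E\prod_{v\in V'}\psi_v\le\prod_{v\in V'}(\mathbb E\psi_v^5)^{1/5}.$$

*Proof.* Write $\mathrm{KL}$ for relative entropy, and let $\chi(p)=p\ln(Np)-p+1/N$. Since $\chi''\ge1$ on $(0,1]$, we have $\chi(p)\ge(p-1/N)^2/2$. Using $\ln x\le x-1$,
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/N)\big)\le\chi(p)+\frac{(p-1/N)^2}{1-1/N}\le4\chi(p).$$
Every distribution $\nu$ on $V'$ satisfies $\sum_v\chi(\nu_v)=\mathrm{KL}(\nu\|\mathrm{unif})$.

Let $c_x$ be the callee of $x\in F$. The view of $v$ records $c_v$ if $v\in F$, and the indicator of $c_x=v$ for each $x\ne v$. Let $\mathsf P$ be the law of the calls, let $\mathsf Q$ be any other law, and let $\mathsf P_v,\mathsf Q_v$ be the induced laws of the view of $v$.

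Expand $\mathrm{KL}(\mathsf Q_v\|\mathsf P_v)$ by the chain rule over $x\in F$. By convexity, each term can only increase if we condition on the whole of the earlier calls. If $\nu$ is the conditional law of $c_x$, the terms for this $x$ sum over $v$ to at most $(1+4)\mathrm{KL}(\nu\|\mathrm{unif})$. Hence $\sum_v\mathrm{KL}(\mathsf Q_v\|\mathsf P_v)\le5\,\mathrm{KL}(\mathsf Q\|\mathsf P)$.

Take $\mathsf Q$ proportional to $\mathsf P\prod_v\psi_v$. The variational formula for relative entropy gives
$$\ln\mathbb E\prod_v\psi_v=\sum_v\mathbb E_{\mathsf Q}\ln\psi_v-\mathrm{KL}(\mathsf Q\|\mathsf P)\le\frac15\sum_v\big(\mathbb E_{\mathsf Q}\ln\psi_v^5-\mathrm{KL}(\mathsf Q_v\|\mathsf P_v)\big)\le\frac15\sum_v\ln\mathbb E\psi_v^5.\qquad\blacksquare$$

We use the lemma as follows. For each round $s$ and each $v\in V'$, let $Y_{s,v}$ be a function of the past and of the view of $v$ in round $s$, with values in an interval of length $\Delta+2$. Put
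$$\Xi=\sum_{s,v}\big(Y_{s,v}-\mathbb E[Y_{s,v}\mid\text{past}]\big),\qquad W=\sum_{s,v}\mathrm{Var}(Y_{s,v}\mid\text{past}).$$
Apply Lemma 5 round by round, with $e^z\le1+z+z^2$ for $|z|\le1$. This gives
$$\mathbb E\exp(-\lambda\Xi-5\lambda^2W)\le1\qquad\text{for }0<\lambda\le\frac1{5(\Delta+2)}.\tag{1}$$

**The sample.** Let $g_t(w,v)$ be the probability, given the past, that $w$ sends an unsolicited message to $v$ in round $t$. It is determined by the state of $w$ and is at most $2/n$. Let $S$ contain each process independently with probability $\alpha$, independently of the execution. Define
$$\mu_t(v)=\sum_{w\in V}g_t(w,v),\qquad m_t(v)=\frac1\alpha\sum_{w\in S}g_t(w,v).$$

Put $V'=V\setminus S$ and $n'=|V'|$. Let $\Gamma$ list all calls made or received by $S$ during the $T$ rounds. A process is *free* in a round if neither it nor its callee is in $S$. Given $(S,\Gamma)$, the free calls are independent and uniform in $V'$. Moreover, $S$, $\Gamma$ and the inboxes of $S$ determine the array $m$.

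An unsolicited message is *clean* if its sender is outside $S$ and has no partner in $S$ in that round. Otherwise it is *dirty*. Let $D_t$ consist of the source and the recipients of dirty messages up to round $t$. Let $\mu'_t(v)$ be the expected number of clean messages to $v$ in round $t$, given $S$, $\Gamma$ and the past.

**Lemma 6.** *Outside an event of probability $O(K^{-1/9})$, every cheap execution has the following properties.*

1. *In every round, no process has more than $\Delta$ callers, and at most $6\alpha n$ processes are not free.*
2. *$|D_T|\le\xi n$.*
3. *The inboxes of $S$ have total code length at most $K^{-3/8}n$.*
4. *$\sum_{t,v}m_t(v)\le(B+2)n$ and $\sum_{t,v}(\mu'_t(v)-m_t(v))_+\le2\xi n$.*

*Proof.* Property 1 follows from the bound on callers above and from Chernoff bounds, since $\alpha n\ge\sqrt K$. Given a cheap execution, the expected number of dirty messages is at most $(\Delta+2)\alpha Bn$. The expected code length for $S$ is at most $\alpha\ell n\le n/\sqrt K$. Markov's inequality gives Properties 2 and 3.

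For Property 4, apply (1) without conditioning on $(S,\Gamma)$. Let $Y_{s,v}$ count the unsolicited messages sent by $v$ in round $s$, and take $\lambda=\ln^{-3}n$. Then $W\le(\Delta+1)\sum\mu$. Except with probability $1/n$, a cheap execution satisfies
$$\big(1-5\lambda(\Delta+1)\big)\sum\mu\le Bn+\ln^4n,$$
and therefore $\sum\mu\le(B+1)n$.

Given such an execution, $m_t(v)$ has mean $\mu_t(v)$ and variance at most $2\mu_t(v)/(\alpha n)$. By Cauchy–Schwarz,
$$\mathbb E_S\sum_{t,v}|m_t(v)-\mu_t(v)|\le\sqrt{nT\cdot\frac{2(B+1)}{\alpha}}=\sqrt{2(B+1)}\,K^{-1/4}n.$$
Thus this sum is at most $\xi n$, except with probability $O(K^{-1/9})$.

It remains to compare $\mu'$ with $\mu$. A view in which $w$ sends a clean message prescribes the calls of some $k\le\Delta+1$ processes, and requires that no other process call $w$. Its unconditional probability is $n^{-k}(1-1/n)^{n-k}$. Given $(S,\Gamma)$ with at least $(1-6\alpha)n$ free processes, its probability is at most $(n')^{-k}(1-1/n)^{(1-6\alpha)n-k}$. The ratio is $1+O(\alpha\Delta)$. Hence $\mu'\le(1+O(\alpha\Delta))\mu$, and Property 4 follows. ∎

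**Plans.** An uninformed process receives nothing but requests, which it ignores. Its own requests therefore depend only on its views. We say that $v$ *polls by round $t$* if its views would make it send a request in rounds $1,\dots,t$ were it to remain uninformed.

Fix $S$, $\Gamma$ and a nonnegative array $m$ with $\sum m\le(B+2)n$. A *plan* consists of weights $a_t:V\to[0,1]$ for $0\le t<T$, and a label *light* or *heavy* for every pair of a process $v\in V'$ and a round $s$. Light pairs must have $m_s(v)\le1$, and heavy pairs must have $m_s(v)\ge1/2$. Informally, $v$ survives a light round because few messages are aimed at it. It survives a heavy round by calling an uninformed process.

With expectations conditional on $(S,\Gamma)$, define the following.

- For a light pair, $\omega_s(v)=1$ and $r_s(v)=1-m_s(v)$.
- For a heavy pair, $\omega_s(v)=a_{s-1}(\text{callee of }v)\cdot\mathbf 1\{\text{no other free process calls }v\}$ and $r_s(v)=\mathbb E\,\omega_s(v)$.

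The indicator is independent of the callee of $v$ and has mean at least $(1-1/n')^{n'-1}\ge1/e$.

For a horizon $t$ and $0\le s\le t$, put
$$P_s(v)=\prod_{s<j\le t}r_j(v),\qquad R_s(v)=\mathbb E\Big[\mathbf 1\{v\text{ polls by round }t\}\prod_{s<j\le t}\omega_j(v)\ \Big|\ \text{views of }v\text{ up to round }s\Big].$$
Let $F_s(v)=(P_s(v)-R_s(v))_+$, and let $q_t(v)$ be the value of $F_0(v)$ for horizon $t$. The number $q_t(v)$ depends only on the labels up to round $t$ and on $a_0,\dots,a_{t-1}$. The plan is *admissible* if $a_t\le q_t$ on $V'$ for every $t$.

**Lemma 7.** *Assign an admissible plan to each triple $(S,\Gamma,m)$. Outside an event of probability $O(K^{-1/9})$, every cheap execution leaves at least $\sum_{v\in V'}q_T(v)-K^{-1/9}n$ processes uninformed, where $q$ comes from the plan assigned to its own triple.*

*Proof.* Condition on $(S,\Gamma)$. Let $A_s$ be the set of processes in $V'$ that receive no clean message up to round $s$. Let $U_s$ consist of the processes in $A_s\setminus D_s$ that do not poll by round $s$. All processes in $U_s$ are uninformed after round $s$.

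Call an array $m$ a *candidate* if $\sum m\le(B+2)n$ and it is produced by some inboxes for $S$ of total code length at most $K^{-3/8}n$. There are at most $2^{1+K^{-3/8}n}$ candidates.

*One round.* Fix a candidate, its plan, a horizon $t$ and a function $f:V'\to[0,1]$. Define
$$Z_s=\sum_{v\in A_s}f(v)F_s(v).$$
Then $Z_0=\sum_vf(v)q_t(v)$ and $Z_t\le\sum_{v\in U_t}f(v)+|D_t|$.

Consider $v\in A_{s-1}$ with $F_{s-1}(v)>0$. Other processes contribute nothing to $Z_{s-1}$ and a nonnegative amount to $Z_s$.

If $(v,s)$ is light, let $N_s(v)$ count the clean messages to $v$ in round $s$. Then
$$\mathbf 1\{v\in A_s\}F_s(v)\ge F_s(v)-P_s(v)N_s(v).\tag2$$
Given the past, the right side has expectation at least
$$P_s(v)-R_{s-1}(v)-P_s(v)\mu'_s(v)\ \ge\ F_{s-1}(v)-(\mu'_s(v)-m_s(v))_+.\tag3$$

If $(v,s)$ is heavy, then
$$\mathbf 1\{v\in A_s\}F_s(v)\ge\mathbf 1\{v\text{ calls into }U_{s-1}\cup S\text{ and no other free process calls }v\}\,F_s(v),\tag4$$
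because in this event every partner of $v$ is uninformed or in $S$. By the definitions,
$$\mathbb E[\omega_s(v)F_s(v)\mid\text{past}]\ge P_{s-1}(v)-R_{s-1}(v)=F_{s-1}(v).\tag5$$

*Concentration.* Multiply the right sides of (2) and (4) by $f(v)$, add them, and charge each message counted by $N_s(v)$ to its sender. This gives $Z_s\ge\sum_{w\in V'}Y_{s,w}$, where $Y_{s,w}\in[-\Delta-1,1]$ depends only on the past and the view of $w$.

The variable $Y_{s,w}$ is the difference of a term in $[0,1]$ and the charge for the messages of $w$. If $\sigma=0$, then $R=0$ and the first term is constant unless $(w,s)$ is heavy. There are at most $2(B+2)n$ heavy pairs. In case (b) of Proposition 4 there are at most $n\ln^2n$ pairs altogether. The conditional variances of the charges sum to at most $(\Delta+1)\sum\mu'$. So Property 4 implies $W\le n\ln^3n$ in both cases. By (1) with $\lambda=\xi/(10\ln^3n)$,
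$$\Pr[\,\Xi\le-\xi n\text{ and }W\le n\ln^3n\,]\le\exp\Big(-\frac{K^{-1/4}n}{20\ln^3n}\Big).\tag6$$

We need this bound for a family of functions $f$, which we call *tests*. The constant 1 is a test. So is each function $\varphi$ for which $\varphi(y)$ is the value of $F_s(v)$ when a free process $v$ calls $y$ in round $s$ and no other free process calls $v$. Such a function is specified by $v$, $s$, a horizon, and the earlier views of $v$, each with at most $\Delta$ callers.

Each candidate has $\exp(O(T\ln^2n))$ tests, and $T\le n/K$. By a union bound, except with probability $n^{-\omega(1)}$, the event in (6) occurs for no candidate, horizon and test. Assume this and the conclusions of Lemma 6. The actual array $m$ is then a candidate, and we work with it from now on.

*Induction.* Let $H_s$ be the number of heavy pairs in round $s$, and define
$$\varepsilon_t=4\xi+\frac2n\sum_{s=1}^tH_s\varepsilon_{s-1}.$$
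We claim that for every $t$ and every test $f$,
$$\sum_{v\in U_t}f(v)\ge\sum_{v\in V'}f(v)q_t(v)-\varepsilon_tn.\tag7$$
This is clear for $t=0$. Suppose that it holds before $t$, and consider a heavy pair $(v,s)$ with $s\le t$.

If $v$ calls into $S$, the right side of (4) is at least $\omega_s(v)F_s(v)$. If $v$ is free, let $\kappa$ be the probability that no other free process calls it. By (7) at time $s-1$ and admissibility, the right side of (4) has conditional expectation
$$\frac\kappa{n'}\sum_{y\in U_{s-1}}\varphi(y)\ge\frac\kappa{n'}\sum_{y\in V'}a_{s-1}(y)\varphi(y)-2\varepsilon_{s-1}=\mathbb E[\omega_s(v)F_s(v)\mid\text{past}]-2\varepsilon_{s-1}.$$
In both cases, (5) shows that the expectation is at least $F_{s-1}(v)-2\varepsilon_{s-1}$.

Combining this with (3), Property 4 and $\Xi>-\xi n$ gives
$$Z_t\ge Z_0-3\xi n-2\sum_{s=1}^tH_s\varepsilon_{s-1}.$$
Since $|D_t|\le\xi n$, claim (7) follows. Finally,
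$$\varepsilon_T=4\xi\prod_s(1+2H_s/n)\le4\xi e^{4(B+2)}\le K^{-1/9},$$
because $e^{4B}\le\ln^6K$. Take $f=1$ and $t=T$ in (7). ∎

The next lemma gives the leading constant. It says that one message per process can at best double the logarithm of the inverse uninformed fraction, however unevenly the messages are spent.

**Lemma 8.** *Let $q_t(v)=\prod_{s\le t}r_s(v)$, and let $\bar q_t$ be its average over $v$. Suppose that $\max\{1-m_s(v),\ \bar q_{s-1}/e\}\le r_s(v)\le1$ for all $s$ and $v$. Then the average over $v$ of $\sum_sm_s(v)$ is at least $\log_2\ln(e/\bar q_T)-O(1)$.*

*Proof.* Put $x_t(v)=-\ln q_t(v)$ and $L_t=\ln(e/\bar q_t)$. Both are nondecreasing in $t$, and $L_0=1$. Let
$$y(v)=\max_{0\le t\le T}\big(L_t-\sqrt{L_t}-x_t(v)\big)\ge0.$$
For each integer $1\le i\le L_T$, let $t_i$ be the first time with $L_{t_i}\ge i$. Grouping the times $t$ by $\lfloor L_t\rfloor$ gives
$$e^{y(v)}\le\sum_ie^{i+1-\sqrt i}q_{t_i}(v).$$
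Since $\bar q_{t_i}\le e^{1-i}$, the average of $e^{y(v)}$ is at most $\sum_ie^{2-\sqrt i}=O(1)$.

Fix $v$ and put $z_t=x_t(v)+y(v)+3$. From $L_t-\sqrt{L_t}\le z_t$ we get $L_t\le z_t+2\sqrt{z_t}$. Consider a round $s$, and write $z=z_{s-1}$ and $d=z_s-z_{s-1}$. The hypothesis gives $m_s(v)\ge1-e^{-d}$ and $d\le L_{s-1}\le z+2\sqrt z$.

- If $d\le z/2$, then $\log_2(1+d/z)\le(1-1/e)\min\{d,1\}\le m_s(v)$.
- If $d>z/2$, then $m_s(v)\ge1-1/\sqrt z$, and $\log_2(1+d/z)\le1+2/\sqrt z\le m_s(v)+3/\sqrt z$.

Each round of the second kind multiplies $z$ by more than $3/2$, so the terms $3/\sqrt z$ sum to $O(1)$. Therefore
$$\sum_sm_s(v)\ge\log_2\frac{z_T}{z_0}-O(1)\ge\log_2L_T-y(v)-O(1).$$
Averaging over $v$ completes the proof. ∎

*Proof of Proposition 4(a).* Here $R=0$, so $q_t(v)=\prod_{s\le t}r_s(v)$. We build the plan round by round. Set $a_t=q_t$ on $V'$ and $a_t=1$ on $S$. Label $(v,s)$ heavy exactly when $1-m_s(v)<\bar q_{s-1}/e$.

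This is an admissible plan, and it satisfies the hypothesis of Lemma 8. By Properties 1 and 4, the average of $\sum_sm_s(v)$ over $V'$ is at most $B+3$. For large $C_0$ we obtain
$$\ln(e/\bar q_T)\le2^{B+O(1)}\le\tfrac1{10}\ln K.$$
By Lemma 7, at least $K^{-1/10}n'-K^{-1/9}n>0$ processes remain uninformed. ∎

*Proof of Proposition 4(b).* Let $\sigma_v$ be the probability that $v$ polls by round $T$, given the coins, $S$ and $\Gamma$. By Markov's inequality over these three, $\sum_v\sigma_v\le\sqrt\sigma\,n$ except with probability $\sqrt\sigma$. Assume this and $n'\ge0.9n$, which follows from Property 1. (For other triples, take any plan with zero weights.) Then the set
$$G=\Big\{v\in V':\ \sum_sm_s(v)\le5(B+2),\ \sigma_v\le5\sqrt\sigma\Big\}$$
has at least $n/2$ elements.

Label $(v,s)$ heavy exactly when $m_s(v)>1/2$. For $v\in G$, put $x_0(v)=0$ and
$$x_s(v)=x_{s-1}(v)+\begin{cases}2m_s(v)&\text{if }(v,s)\text{ is light,}\\2X_{s-1}+4&\text{if }(v,s)\text{ is heavy,}\end{cases}$$
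where $X_s$ is the average of $x_s$ over $G$. The set $G_s=\{v\in G:x_s(v)\le2X_s\}$ has at least $n/4$ elements. Let $a_s$ equal $\theta_s=\frac12e^{-2X_s}$ on $G_s\cup S$, and 0 elsewhere.

A light pair has $r_s(v)\ge e^{-2m_s(v)}$. A heavy pair has $\omega_s(v)\le\theta_{s-1}$ and $r_s(v)\ge\theta_{s-1}/(4e)\ge e^{-2X_{s-1}-4}$. In both cases $\omega_s(v)\le e^{6m_s(v)}r_s(v)$. For $v\in G$ and every horizon $t$, it follows that
$$P_0(v)\ge e^{-x_t(v)},\qquad R_0(v)\le5\sqrt\sigma\,e^{30(B+2)}P_0(v)\le\tfrac12P_0(v).$$
Thus $q_t\ge\theta_t$ on $G_t$, and the plan is admissible.

For either label, $x_s(v)-x_{s-1}(v)\le4m_s(v)(X_{s-1}+2)$. Averaging over $G$ and iterating gives
$$X_T+2\le2e^{8(B+2)}\le2(\ln K)^{4/5}.$$
Hence $\sum_vq_T(v)\ge\theta_Tn/4=K^{-o(1)}n$, and Lemma 7 leaves some process uninformed. ∎

## 4 Push-then-pull is optimal among fast algorithms

We now show that a fast execution with few messages is concise, even if headers are unbounded. Define the *causal set* of $v$ by $\mathcal C_0(v)=\{v\}$ and
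$$\mathcal C_t(v)=\mathcal C_{t-1}(v)\cup\bigcup_w\mathcal C_{t-1}(w),$$
where $w$ ranges over the processes that send a message to $v$ or receive one from $v$ in round $t$. A causal set can double only by meeting sets of comparable total size. With few messages, the largest sets are rare and seldom meet.

**Lemma 9.** *Let $T\le c\ln n\ln\ln n$. Outside an event of probability $1/n$, every execution with at most $n\log_2\ln n$ messages has $|\mathcal C_T(v)|\le\sqrt n$ for all $v$.*

*Proof.* Put $\beta=\lfloor\frac14\log_2\ln n\rfloor$ and $\rho=2^{-\beta}$. Let $k(v)$ denote the current size of the causal set of $v$. Divide the rounds into blocks, ending a block with the first round by which $\rho n$ messages have been sent in it. At the start of each block, set $\phi=2(\frac1n\sum_vk(v)^\beta)^{1/\beta}$. During the block, put
$$y(v)=k(v)+\beta\phi,\qquad\Psi=\frac1n\sum_vy(v)^\beta.$$
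Before the first block, let $\Psi=1$. By Minkowski's inequality, starting a block multiplies $\Psi$ by at most $(2\beta+1)^\beta$.

Call $v$ *large* if $k(v)>\phi$. At most $\rho n$ processes are large at the start of a block, and so at most $3\rho n$ are large at the start of any round. Let $\eta(x)=e2^\beta$ if $x$ is large, and $\eta(x)=e$ otherwise. Then $\sum_x\eta(x)\le4en$.

Consider one round. Let $Q$ consist of $v$ and its partners. Suppose that $|Q|=d$ and that $j$ members of $Q$ are large. If $j\ge1$, the new value $y'(v)$ is at most $(1+d/\beta)\sum_{w\in Q\text{ large}}y(w)$. If $j=0$, it is at most $(1+d/\beta)y(v)$. Since $j^\beta\le2^{\beta(j-1)}$ for $j\ge1$, in both cases
$$y'(v)^\beta\le e\sum_{w\in Q}y(w)^\beta\prod_{x\in Q\setminus\{w\}}\eta(x).$$

Any $i$ given processes other than $v$ are all partners of $v$ with probability at most $(i+1)n^{-i}$. Sum over $w$, over the sets $Q\ni w$ of size $i+1$, and over the $i+1$ choices of $v\in Q$. The new value $\Psi'$ satisfies
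$$\mathbb E[\Psi'\mid\text{past}]\le e\,\Psi\sum_{i\ge0}(i+1)^2\frac{(4e)^i}{i!}=C_1\Psi,$$
where $C_1$ is an absolute constant.

Let $J$ be the number of blocks started by round $t$. Then $\Psi\,C_1^{-t}(2\beta+1)^{-\beta J}$ is a supermartingale. Except with probability $1/n$, at time $T$ we therefore have $k(v)^\beta\le n\Psi\le n^2C_1^T(2\beta+1)^{\beta J}$ for all $v$. The bound on the number of messages gives $J\le(\ln n)^{1/3}$. For small $c$,
$$\ln k(v)\le\frac{2\ln n+T\ln C_1}\beta+J\ln(2\beta+1)\le\tfrac12\ln n.\qquad\blacksquare$$

*Proof of the lower bounds in Theorems 1 and 2.* The *log* of a process records its address and, for each round, its view and which of its connections carried a request or a message in each direction. In particular, it records everything the process can learn from silence. If no process has more than $\Delta$ callers, a log takes $O(T\Delta\ln n)$ bits.

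Fix the coins and the source. By induction on $t$, the logs of the processes in $\mathcal C_t(v)$ determine the state and the inbox of $v$ after round $t$. Encode each inbox by a shortest list of logs that determines it in this way. By Lemma 9, outside an event of probability $O(1/n)$, every execution with at most $n\log_2\ln n$ messages is $\ell$-concise for $\ell=\sqrt n\ln^4n$. We apply Proposition 4 with $K=n^{1/3}$.

If $\sigma=0$, a correct algorithm sends more than $n(\log_2\ln K-C_0)$ messages with probability $1-O(n^{-1/27})$. This gives the lower bound of Theorem 1.

For Theorem 2, take $B$ equal to the bound in case (b). If $B\ge1$, then $\sqrt\sigma\le e^{-120}$, and more than $Bn$ messages are sent with probability at least $1/2$. If $B<1$, then $\sigma=\Omega(1)$, and it suffices that informing everyone takes $n-1$ messages. ∎

The upper bounds use two standard steps [1, 5]. In a *push round*, each informed process sends a message to its callee. In a *pull round*, it sends an unsolicited message to each of its callers. Neither step uses requests, and each costs at most $n$ messages.

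**Lemma 10.** *Each of the following holds with probability $1-O(n^{-2})$.*

1. *For $k\le3n/4$, $\log_2k+O(1)$ push rounds inform at least $k$ processes, using $O(k)$ messages.*
2. *If $3n/4$ processes are informed, then $j$ pull rounds leave an uninformed fraction of at most $\max\{2^{-2^j},n^{-0.9}\}$, and $\log_2\ln n+O(1)$ pull rounds inform everyone.*

*Proof.* Push round $t$ sends at most $2^{t-1}$ messages, which gives the message bound. In a round that starts with $i\le n/2$ informed processes, the number of pushes that inform nobody new is dominated by $\mathrm{Bin}(i,2i/n)$.

While $i\le n^{1/4}$, ten such pushes occur in total with probability $O(n^{-5})$. So all but nine of these rounds double $i$. While $n^{1/4}<i\le n/16$, Chernoff bounds show that each round multiplies $i$ by at least $2(1-2i/n-n^{-1/5})$. As $i$ grows geometrically, the product of the factors in parentheses is $\Omega(1)$. A constant number of further rounds reaches $3n/4$, by the bounded differences inequality.

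In a pull round with uninformed fraction $u$, each uninformed process independently remains so with probability $u$. By Chernoff bounds, the new fraction is at most $\max\{2u^2,n^{-0.9}\}$. Once $u\le n^{-0.9}$, four more rounds inform everyone. ∎

Lemma 10 proves the upper bound of Theorem 1. This algorithm needs no common round counter if the header carries the age of the rumor.

*Proof of the upper bound in Theorem 2.* If $\sigma\le1/\ln n$, use the algorithm of Theorem 1. Otherwise put $x=\ln(2/\sigma)$, and let $A$ consist of the first $\lceil xn/\ln n\rceil$ addresses.

1. Inform $3n/4$ processes by push rounds.
2. For $3\lceil\ln n\rceil$ rounds, informed processes send messages to their callers in $A$.
3. For $\lceil\ln n\rceil$ rounds, informed members of $A$ send messages to all their callers.
4. For $3\lceil\ln n\rceil$ rounds, each process that is still uninformed and called no member of $A$ in step 3 sends a request to its callee. Informed processes answer.

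With probability $1-O(n^{-2})$, step 2 informs all of $A$, and steps 3 and 4 inform everyone else. A process polls with probability at most $e^{-x}\le\sigma$. Steps 1 and 4 cost $O(n)$ messages, and steps 2 and 3 cost $O(xn)$ in expectation. ∎

## 5 Handling slow algorithms

*Proof of Theorem 3(a).* There are no requests. An execution with at most $n\log_2\ln n$ messages thus has at most $2n\log_2\ln n$ inbox entries, counting acknowledgments. Each entry takes $O(b+\ln n)$ bits, so the execution is $\ell$-concise for $\ell=b\ln^2n$.

Apply Proposition 4(a) with $\sqrt K\le n/(T\ell)$ in place of $K$. A correct algorithm sends at least $n\log_2\ln K-O(n)$ messages with probability $1-O(K^{-1/18})$. The bound on the expectation follows. ∎

The matching algorithms share one construction. Put $\Lambda=\lceil\ln n\rceil$. Split the addresses into groups of size between $s$ and $2s$, and call the first $h$ members of each group its *servers*. A *window* is a sequence of $\lceil4\Lambda n/h\rceil$ rounds. During a window, a given process calls a server of its own group with probability at least $1-n^{-4}$. The first server it calls is uniformly distributed. A window therefore simulates one round of uniform push among the servers of each group.

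We use the following result of Kempe, Dobra and Gehrke [17]. In Push-Sum, each of $h$ nodes starts with a nonnegative value and the weight 1. In each step, it keeps half of both, sends the other halves to a uniformly random node, and adds what it receives. After $O(\ln h+\ln\frac1\epsilon+\ln\frac1\delta)$ steps, with probability at least $1-\delta$, every node's ratio of value to weight is within relative error $\epsilon$ of the average initial value.

Take $\epsilon=n^{-3}$ and $\delta=n^{-4}$, and round the result. In $O(\Lambda)$ windows, the servers of a group then learn the exact sum of nonnegative integer vectors held by them, provided that each coordinate of the sum is at most $2n^2$. All numbers are dyadic, and each coordinate uses $O(\Lambda)$ header bits.

Both algorithms below fail with probability $O(n^{-2})$. They send $O(n^2)$ messages in any execution, so failures add $O(1)$ to the expected cost.

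*Proof of Theorem 3(b).* If $K>n^{0.4}$, the algorithm of Theorem 1 suffices. Otherwise put
$$s=\lceil n\Lambda^5/T\rceil,\qquad h=\lceil s/\Lambda^2\rceil,\qquad d=\lfloor b/\Lambda^2\rfloor,$$
and fix a prime $p\in(n,2n]$. There are $O(n/\Lambda^2)$ servers, and a window lasts $O(T/\Lambda^2)$ rounds.

1. Use Lemma 10 to leave at most $n/K^2$ processes uninformed. This costs $n\log_2\ln K+O(n)$ messages. By symmetry, the uninformed set is uniform, given its size, among the sets that avoid the source. Its expected intersection with a group is $O(b\Lambda^5/K)\le d/10$. By the hypergeometric tail bound, every group has at most $d$ uninformed members.
2. For $3\Lambda$ rounds, informed processes send messages to the servers that call them. This informs all servers with $o(n)$ messages.
3. In one window, each process already informed reports to the first server of its group that it calls. This costs at most $n$ messages. At most $d$ members of each group, and at most $n/K^2$ in total, do not report. Call them *missing*.
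4. Each server adds up the vectors $(v^i\bmod p)_{0\le i\le d}$ of the addresses $v$ that reported to it. The servers of each group sum these vectors by Push-Sum, using $O(n/\Lambda)$ messages in total, with headers of $O(d\Lambda)\le b$ bits. Subtracting from the known sum over the whole group gives the number of missing addresses and their first $d$ power sums modulo $p$. Since $d<p$, Newton's identities determine the missing addresses.
5. In one window, servers send messages to all missing members of their group that call them. This informs everyone, at an expected cost of $O(\Lambda n/K^2)=o(n)$.

The algorithm takes $O(T/\Lambda)\le T$ rounds. ∎

*Proof of Theorem 3(c).* Replacing $T$ by $\min\{T,n\}$ preserves the hypotheses, so assume $T\le n$. Put $s=\lceil n\Lambda^{10}/T\rceil$ and $h=\lceil s/\Lambda^4\rceil$. There are $O(n/\Lambda^4)$ servers, and a window lasts $O(T/\Lambda^5)$ rounds.

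First inform $n/\Lambda$ processes by push rounds. Then, for $4\Lambda^2$ rounds, let informed processes send messages to the servers that call them. This informs all servers with $o(n)$ messages.

Now run $4\Lambda^2$ phases. For the first $\lceil n/(h\Lambda)\rceil$ rounds of a phase, each server sends a message to every caller from its group that was not served in an earlier phase. The servers then learn exactly who was served, by running Push-Sum on indicator vectors. The headers have $O(s\Lambda)\le b$ bits.

Each process is served in some phase with probability at least $1-n^{-4}$. It is served in only one phase, in which it receives at most $1+2/\Lambda$ such messages in expectation. Push-Sum takes $O(\Lambda^3)$ windows and $O(n/\Lambda)$ messages in total. The algorithm thus uses at most $T$ rounds and $n+o(n)$ messages in expectation. ∎
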